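# A Short Proof of Asymptotically Exact Coverage for the Shrinkage Bootstrap Under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample shrinkage bootstrap builds a confidence interval for a simulation mean by contracting noisy bootstrap outputs toward their average. Song, Lam, and Barton (2024) show that this interval asymptotically has nominal coverage and the width due to input uncertainty alone. They assume central limit theorems for the plug-in estimator and its bootstrap version, moment conditions, and growing simulation sizes, with replications per resample proportional to the data size. We give a short, self-contained proof of their theorem under weaker moment conditions. Shrinkage preserves order, so a shrunk quantile is an explicit function of five statistics of the unshrunk outputs, each of which has an elementary limit. The dependence among the shrunk outputs never has to be analyzed. We also show that the coverage claim needs the central limit theorem for the plug-in estimator, which the original paper assumes but omits from the theorem's list of hypotheses.

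**Keywords:** bootstrap resampling • input uncertainty • shrinkage • order statistics • nested simulation

## 1. Introduction

A simulation driven by an estimated input distribution is subject to input uncertainty (IU) as well as Monte Carlo noise. Bootstrapping the input data captures the former. Each resample, however, is evaluated by finitely many replications, so the bootstrap outputs are too dispersed and their quantiles give a confidence interval (CI) that is too wide.

Shrinkage removes the excess dispersion. The device appears in Davison and Hinkley (1997) and was applied to IU by Barton et al. (2018). Song et al. (2024), henceforth SLB, supply the asymptotic theory. Their main result, Theorem 2, identifies the limits of the shrunk quantiles and concludes that the sample shrinkage basic bootstrap (SSB) CI has asymptotically exact coverage.

The obstacle in SLB is that all shrunk outputs share an estimated shrinkage factor and are therefore dependent. Their argument analyzes that factor (Propositions 2 and 3) and derives a conditional central limit theorem (CLT) for one shrunk output (Theorem 1). It then establishes uniform convergence of the empirical distribution of the dependent outputs (Lemma 1), and finally passes to quantiles.

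This paper takes quantiles before shrinking, which simplifies the argument in three ways. First, no limit theory for dependent variables is needed. SLB's Theorem 1 and Lemma 1 leave the proof and return as by-products. Second, two first-moment bounds settle the shrinkage factor, with no calculation of the variance of the between-group sum of squares. Third, the only normal approximation is a characteristic function estimate for a single unshrunk output. As a result we can drop SLB's fourth-moment condition on the bootstrapped performance measure, their convergence of third moments, and their requirement of a positive simulation variance. The remaining hypotheses are Assumptions 1–5 in Section 4.

Several earlier arguments are close to ours. The closest is SLB's remark that their *quantile* shrinkage interval is justified directly by the limits of the shrinkage factor and the unshrunk quantiles. We observe that sample shrinkage reduces to the same problem, and we prove those limits from scratch. Lam and Qian (2018) show consistency of the underlying variance estimator through an exact variance formula in the manner of Sun et al. (2011); we do not need that formula. Lam (2022) studies the joint limit of finitely many noisy resample estimates. Our tools are all standard. Fixing the data along subsequences is used in van der Vaart (1998, Lemma 23.3), and the Chebyshev bound for bootstrap replicates in Bücher and Kojadinovic (2019). The characteristic function and truncation estimates adapt textbook proofs of the CLT and the weak law (Durrett 2019).

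We know of no proof of the theorem other than SLB's. Its details are in an online supplement that was not available to us. Our comparison is therefore with the chain of results and hypotheses in the article, and individual elementary steps may coincide with theirs.

Section 2 defines the interval, and Section 3 gives the identity behind the proof. Section 4 states the main theorem. Section 5 treats related intervals and an omitted hypothesis, and Section 6 concludes. All proofs are in the appendix, which uses no result of SLB.

## 2. Formulation

### 2.1. The Nested Bootstrap Experiment

Under input distribution $F$, the simulator returns independent and identically distributed (i.i.d.) outputs
$$Y_r(F)=\psi(F)+\varepsilon_r(F),$$
where $\varepsilon_r(F)$ has mean zero and finite variance $\sigma^2(F)$. The target is $\psi(F^c)$, and we write $\sigma^2=\sigma^2(F^c)$. The data $X_1,X_2,\ldots$ are i.i.d. from $F^c$, and $\hat F_0$ is the empirical distribution of the first $n$ observations.

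Given the data, draw $B$ independent resamples of size $n$, with empirical distributions $\hat F_1,\ldots,\hat F_B$. Run $R$ replications at each resample and $R_0$ replications at $\hat F_0$, all conditionally independent. The sizes $B,R,R_0\ge2$ are deterministic functions of $n$. Let $\overline Y_b$ be the mean output at $\hat F_b$ for $b=0,\ldots,B$, and let $\overline{\overline Y}=B^{-1}\sum_{b=1}^B\overline Y_b$. We write $P_*$, $\mathrm E_*$, and $\mathrm V_*$ for probability, mean, and variance given the data.

### 2.2. The Sample Shrinkage Interval

Define
$$SS_{within}=\sum_{b=1}^B\sum_{r=1}^R\big(Y_r(\hat F_b)-\overline Y_b\big)^2,\qquad SS_{between}=\sum_{b=1}^B\big(\overline Y_b-\overline{\overline Y}\big)^2 .$$
SLB's shrinkage factor $\hat c$ and shrunk outputs $\hat Y_b$ are given by
$$1-\hat c=\sqrt{\max\Big\{0,\frac{B}{B-1}-\frac{SS_{within}}{R(R-1)SS_{between}}\Big\}},\qquad \hat Y_b=\hat c\,\overline{\overline Y}+(1-\hat c)\overline Y_b. \tag{1}$$
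If $SS_{between}=0$, the value of $\hat c$ does not affect $\hat Y_b$, and we set $\hat c=1$.

For $0<\alpha<1$, the sample $\alpha$-quantile of $B$ numbers is the $\lceil\alpha B\rceil$th smallest. It is at most $x$ exactly when the fraction of the numbers that are at most $x$ is at least $\alpha$. Let $\tilde\tau_\alpha$ be the sample $\alpha$-quantile of $\{\hat Y_b-\overline Y_0\}_{b=1}^B$. The SSB CI is
$$\big[\overline Y_0-\tilde\tau_{1-\alpha/2},\ \overline Y_0-\tilde\tau_{\alpha/2}\big]. \tag{2}$$
The usual interpolated quantiles lie between $\tilde\tau_{\alpha-\eta}$ and $\tilde\tau_{\alpha+\eta}$ for any small $\eta>0$ and large $B$, so the limits below hold for them too.

## 3. Shrinkage as an Order-Preserving Map

Put $Z_b=\sqrt n(\overline Y_b-\psi(\hat F_0))$ for $b=0,\ldots,B$. Given the data, $Z_1,\ldots,Z_B$ are i.i.d. Let $Z_{(\alpha)}$ be their sample $\alpha$-quantile, and set
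$$\overline Z=\frac1B\sum_{b=1}^BZ_b,\qquad Q=\frac1B\sum_{b=1}^BZ_b^2,\qquad W=\frac{SS_{within}}{BR}.$$

**Proposition 1 (Shrunk Quantile Identity).** *For every realization of the experiment,*
$$\sqrt n(\hat Y_b-\overline Y_0)=(1-\hat c)Z_b+\hat c\,\overline Z-Z_0, \tag{3}$$
$$\sqrt n\,\tilde\tau_\alpha=(1-\hat c)Z_{(\alpha)}+\hat c\,\overline Z-Z_0. \tag{4}$$
*Moreover, whenever $Q>\overline Z^2$,*
$$(1-\hat c)^2=\max\Big\{0,\ \frac B{B-1}-\frac n{R-1}\cdot\frac W{Q-\overline Z^2}\Big\}. \tag{5}$$

Thus $\sqrt n\,\tilde\tau_\alpha$ is determined by the five statistics $Z_0$, $\overline Z$, $Z_{(\alpha)}$, $Q$, and $W$. We will show that each converges in probability to a constant, so their joint law plays no role.

## 4. Theory for Half-Width and Coverage

We use $\Rightarrow$ for convergence in distribution and $\xrightarrow{p}$ for convergence in probability, with $n\to\infty$. The standard normal distribution function and its quantiles are $\Phi$ and $z_\alpha$. As in SLB, $\sigma_I>0$ is a constant. For the first resample, abbreviate
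$$T=\sqrt n\big(\psi(\hat F_1)-\psi(\hat F_0)\big),\qquad v=\sigma^2(\hat F_1),\qquad \varepsilon_r=\varepsilon_r(\hat F_1).$$

**Assumption 1 (Plug-In CLT).** $\sqrt n(\psi(\hat F_0)-\psi(F^c))\Rightarrow N(0,\sigma_I^2)$.

**Assumption 2 (Bootstrap CLT).** $P_*(T\le x)\xrightarrow{p}\Phi(x/\sigma_I)$ *for every* $x\in\mathbb R$.

**Assumption 3 (First Two Moments).** $\mathrm E_*T\xrightarrow{p}0$, $\mathrm V_*(T)\xrightarrow{p}\sigma_I^2$, $\mathrm E_*v\xrightarrow{p}\sigma^2$, *and* $\mathrm E[\sigma^2(\hat F_0)]\to\sigma^2$.

**Assumption 4 (Simulation Noise).** $v\xrightarrow{p}\sigma^2$ *and* $\mathrm E_*\varepsilon_1^4/n\xrightarrow{p}0$.

**Assumption 5 (Simulation Sizes).** $R/n\to p\in(0,\infty)$, $R_0/n\to\infty$, *and* $B\to\infty$.

Assumptions 1, 2, and 5 are SLB's Assumptions 1, 2, and 6. Assumption 3 is part of their Assumption 3. Assumption 4 follows from their Assumption 4, which requires $v\xrightarrow{p}\sigma^2$ and $\mathrm E_*\varepsilon_1^4=O_p(1)$. SLB's remaining conditions are not needed:

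- $n\mathrm V(\psi(\hat F_0))\to\sigma_I^2$;
- $\mathrm E_*(T-\mathrm E_*T)^4=O_p(1)$ and $\mathrm E_*v^2=O_p(1)$;
- convergence in probability of $\mathrm E[\varepsilon_1^3\mid\hat F_1]$ to $\mathrm E[\varepsilon_1(F^c)^3]$;
- $\sigma^2>0$.

The first step removes the randomness of the data. Call a fixed sequence of data sets, with sizes $n\to\infty$, *regular* if along it $T\Rightarrow N(0,\sigma_I^2)$ under $P_*$ and
$$\mathrm E_*T\to0,\quad \mathrm E_*T^2\to\sigma_I^2,\quad \mathrm E_*|v-\sigma^2|\to0,\quad \frac{\mathrm E_*\varepsilon_1^4}{R}\to0,\quad \frac{n\sigma^2(\hat F_0)}{R_0}\to0. \tag{6}$$

**Lemma 1 (Fixing the Data).** *Under Assumptions 2–5, let $A_n$ be events such that $P_*(A_n)\to a$ along every regular sequence. Then $P_*(A_n)\xrightarrow{p}a$ and $P(A_n)\to a$.*

The next two results concern an ordinary triangular array with i.i.d. rows. Write $s^2=\sigma_I^2+\sigma^2/p>0$.

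**Lemma 2 (One Unshrunk Output).** *Under Assumption 5, along a regular sequence, $\mathrm E_*Z_1\to0$, $\mathrm E_*Z_1^2\to s^2$, and $Z_1\Rightarrow N(0,s^2)$ under $P_*$.*

**Proposition 2 (Five Limits).** *Under Assumption 5, along a regular sequence and for each $0<\alpha<1$,*
$$(Z_0,\ \overline Z,\ Z_{(\alpha)},\ Q,\ W)\to(0,\ 0,\ sz_\alpha,\ s^2,\ \sigma^2)\quad\text{in }P_*\text{-probability}.$$

Substituting these limits into Proposition 1 gives the main result.

**Theorem 1 (Half-Width and Exact Coverage of SSB).** *Suppose Assumptions 2–5 hold, and let $0<\alpha<1$.*

*(a) $\sqrt n\,\tilde\tau_\alpha=\sigma_Iz_\alpha+o_p(1)$.*

*(b) If Assumption 1 also holds, the probability that (2) contains $\psi(F^c)$ tends to $1-\alpha$. This probability is over the data, the resamples, and the simulation runs.*

*(c) For each $b$ and $x$, $P_*(\sqrt n(\hat Y_b-\overline Y_0)\le x)\xrightarrow{p}\Phi(x/\sigma_I)$. In addition, the empirical distribution function $\tilde\Psi_B$ of $\{\sqrt n(\hat Y_b-\overline Y_0)\}_{b=1}^B$ satisfies $\sup_x|\tilde\Psi_B(x)-\Phi(x/\sigma_I)|\xrightarrow{p}0$.*

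Parts (a) and (b) are SLB's Theorem 2. Part (c) is their Theorem 1 and Lemma 1, and it is not used to prove (a) or (b).

## 5. Related Intervals and the Role of Assumption 1

Let $\hat\tau_\alpha$ be the sample $\alpha$-quantile of the unshrunk differences $\{\overline Y_b-\overline Y_0\}_{b=1}^B$. SLB's quantile shrinkage interval is (2) with $(1-\hat c)\hat\tau$ in place of $\tilde\tau$. The percentile versions of the two intervals are $[\overline Y_0+\tilde\tau_{\alpha/2},\overline Y_0+\tilde\tau_{1-\alpha/2}]$ and its analog with $(1-\hat c)\hat\tau$.

**Corollary 1 (Other Intervals).** *Under Assumptions 1–5, these three intervals have limiting coverage $1-\alpha$. The unshrunk interval, which is (2) with $\hat\tau$ in place of $\tilde\tau$, has limiting coverage $2\Phi(sz_{1-\alpha/2}/\sigma_I)-1$. This exceeds $1-\alpha$ when $\sigma^2>0$.*

SLB include Assumption 1 among their general assumptions, but their Theorem 2 cites only their Assumptions 2–6. We read Assumption 1 as being in force for the coverage claim, because the claim is false without it.

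**Proposition 3 (Assumption 1 Cannot Be Omitted).** *There is a model satisfying SLB's Assumptions 2–6 in which the coverage of (2) tends to zero.*

## 6. Conclusion

Under Assumptions 1–5, the validity of the sample shrinkage interval follows from one identity and five elementary limits. The estimated factor makes the shrunk outputs dependent, but it cannot reorder them, and that is all a quantile requires. Like SLB's theorem, ours is a first-order result for the plug-in factor $\hat c$. It gives no rate for the coverage error and does not address the lower confidence bound that replaces $\hat c$ in their experiments.

## Appendix. Proofs

Besides elementary inequalities and bounded convergence, the proof of Theorem 1 uses three textbook facts (Durrett 2019, Chapters 2 and 3):

- *Subsequence criterion.* A sequence converges in probability if and only if every subsequence has a further subsequence converging almost surely to the same limit.
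- *Lévy's continuity theorem.* Convergence in distribution is equivalent to pointwise convergence of the characteristic functions to that of the limit.
- *Slutsky's theorem.* If $U_n\Rightarrow U$, and $a_n,b_n$ converge in probability to constants $a,b$, then $a_nU_n+b_n\Rightarrow aU+b$.

**Proof of Proposition 1.** Equation (3) is the definition of $\hat Y_b$, centered and scaled. Its right side applies one map, $z\mapsto(1-\hat c)z+\hat c\overline Z-Z_0$, to every $Z_b$. This map is nondecreasing because $1-\hat c\ge0$. It therefore sends the $k$th smallest input to the $k$th smallest output, which is (4). For (5), substitute $SS_{within}=BRW$ and $n\,SS_{between}=B(Q-\overline Z^2)$ into (1). ∎

**Proof of Lemma 1.** Each limit in (6) holds in probability. The first two follow from Assumption 3, and the fourth from Assumptions 4 and 5. The fifth quantity is nonnegative with mean $(n/R_0)\mathrm E[\sigma^2(\hat F_0)]\to0$. For the third, write
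$$\mathrm E_*|v-\sigma^2|=(\mathrm E_*v-\sigma^2)+2\,\mathrm E_*(\sigma^2-v)^+ .$$
The first term is $o_p(1)$ by Assumption 3. The second is nonnegative, and its mean tends to zero because $(\sigma^2-v)^+$ is bounded by $\sigma^2$ and is $o_p(1)$.

Together with Assumption 2 at rational $x$, these are countably many limits in probability. By diagonalization, every subsequence has a further subsequence along which they all hold almost surely. Along it, the data are almost surely regular, so $P_*(A_n)\to a$ almost surely. Hence $P_*(A_n)\xrightarrow{p}a$, and bounded convergence gives $P(A_n)\to a$. ∎

**Proof of Lemma 2.** We have $Z_1=T+(\sqrt n/R)\sum_{r=1}^R\varepsilon_r$. Given $\hat F_1$, the term $T$ is constant and the $\varepsilon_r$ are i.i.d. with mean zero and variance $v$. Thus $\mathrm E_*Z_1=\mathrm E_*T\to0$ and $\mathrm E_*Z_1^2=\mathrm E_*T^2+(n/R)\mathrm E_*v\to s^2$.

Fix $t\in\mathbb R$ and put
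$$u=t\sqrt n/R,\qquad \phi=\mathrm E_*[e^{iu\varepsilon_1}\mid\hat F_1],\qquad \lambda=1-u^2\sigma^2/2 .$$
Since $Ru^2\to t^2/p$, we have $\lambda\in[0,1]$ for large $n$ and $\lambda^R\to e^{-t^2\sigma^2/(2p)}$. As $|\phi|\le1$, it follows that $|\phi^R-\lambda^R|\le R|\phi-\lambda|$. Bounding $|\phi-\lambda|$ by means of $|e^{ix}-1-ix+x^2/2|\le|x|^3$, we obtain
$$\big|\mathrm E_*e^{itZ_1}-\lambda^R\,\mathrm E_*e^{itT}\big|=\big|\mathrm E_*[e^{itT}(\phi^R-\lambda^R)]\big|\le Ru^2\big(\mathrm E_*|v-\sigma^2|+|u|\,\mathrm E_*|\varepsilon_1|^3\big).$$
The right side tends to zero by (6), because the Cauchy–Schwarz inequality gives
$$\big(u\,\mathrm E_*|\varepsilon_1|^3\big)^2\le(Ru^2)\,(\mathrm E_*v)\,(\mathrm E_*\varepsilon_1^4/R)\to0 .$$
Finally, $\mathrm E_*e^{itT}\to e^{-t^2\sigma_I^2/2}$, so $\mathrm E_*e^{itZ_1}\to e^{-t^2s^2/2}$. Lévy's theorem completes the proof. ∎

**Proof of Proposition 2.** We use (6) and Lemma 2 throughout.

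*The means.* We have $\mathrm E_*Z_0^2=n\sigma^2(\hat F_0)/R_0\to0$ and $\mathrm E_*\overline Z^2\le(\mathrm E_*Z_1)^2+\mathrm E_*Z_1^2/B\to0$.

*The quantile.* The fraction of $Z_1,\ldots,Z_B$ that are at most $x$ has mean $P_*(Z_1\le x)\to\Phi(x/s)$ and variance at most $1/B$. It therefore converges to $\Phi(x/s)$ in probability. This limit is below $\alpha$ at $x=sz_\alpha-\eta$ and above $\alpha$ at $x=sz_\alpha+\eta$, for any $\eta>0$. Hence $P_*(|Z_{(\alpha)}-sz_\alpha|\le\eta)\to1$.

*The mean square.* For $M>0$, split $Z_b^2$ into $\min\{Z_b^2,M\}$ and a nonnegative remainder. The average of the first parts has standard deviation at most $M/\sqrt B$, so
$$\mathrm E_*|Q-\mathrm E_*Z_1^2|\le M/\sqrt B+2\big(\mathrm E_*Z_1^2-\mathrm E_*\min\{Z_1^2,M\}\big).$$
As $n\to\infty$, the right side tends to $2(s^2-\mathrm E\min\{G^2,M\})$, where $G\sim N(0,s^2)$. This vanishes as $M\to\infty$, so $Q\to s^2$ in probability.

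*The within-group term.* The statistic $W$ is an average of $B$ copies of $R^{-1}\sum_r\varepsilon_r^2-(R^{-1}\sum_r\varepsilon_r)^2$. Given $\hat F_1$, the first term has mean $v$ and variance at most $\mathrm E_*[\varepsilon_1^4\mid\hat F_1]/R$, and the subtracted square has mean $v/R$. By the triangle inequality,
$$\mathrm E_*|W-\sigma^2|\le(\mathrm E_*\varepsilon_1^4/R)^{1/2}+\mathrm E_*|v-\sigma^2|+\mathrm E_*v/R\to0. \qquad ∎$$

**Proof of Theorem 1.** (a) Along a regular sequence, Proposition 2 gives $Q-\overline Z^2\to s^2>0$. Equations (5) and (4) then give, in $P_*$-probability,
$$1-\hat c\to\sqrt{1-\frac{\sigma^2}{ps^2}}=\frac{\sigma_I}{s},\qquad \sqrt n\,\tilde\tau_\alpha\to\frac{\sigma_I}{s}\,sz_\alpha=\sigma_Iz_\alpha. \tag{7}$$
By Lemma 1, these limits and those of Proposition 2 also hold in unconditional probability.

(b) Let $D_n=\sqrt n(\overline Y_0-\psi(F^c))=\sqrt n(\psi(\hat F_0)-\psi(F^c))+Z_0$. Assumption 1 and $Z_0\xrightarrow{p}0$ give $D_n\Rightarrow N(0,\sigma_I^2)$. By (a) and Slutsky's theorem, the coverage probability is
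$$P(D_n\le\sqrt n\,\tilde\tau_{1-\alpha/2})-P(D_n<\sqrt n\,\tilde\tau_{\alpha/2})\to(1-\alpha/2)-\alpha/2=1-\alpha .$$

(c) Along a regular sequence, (3) converges in distribution to $N(0,\sigma_I^2)$ by Lemma 2, Proposition 2, (7), and Slutsky's theorem. Lemma 1 then gives the first claim.

For the second claim, $\tilde\Psi_B(x)\ge\beta$ holds exactly when $\sqrt n\,\tilde\tau_\beta\le x$, for any $0<\beta<1$. Part (a) thus gives $\tilde\Psi_B(x)\xrightarrow{p}\Phi(x/\sigma_I)$ for each $x$. By monotonicity, for every integer $m\ge2$,
$$\sup_x|\tilde\Psi_B(x)-\Phi(x/\sigma_I)|\le\frac1m+\max_{1\le j<m}\big|\tilde\Psi_B(\sigma_Iz_{j/m})-j/m\big|=\frac1m+o_p(1). \qquad ∎$$

**Proof of Corollary 1.** We have $\sqrt n\,\hat\tau_\beta=Z_{(\beta)}-Z_0\xrightarrow{p}sz_\beta$ for every $0<\beta<1$. By (7) and $z_{\alpha/2}=-z_{1-\alpha/2}$, each interval has endpoints $\overline Y_0\mp(hz_{1-\alpha/2}+o_p(1))/\sqrt n$. Here $h=\sigma_I$ for the three shrinkage intervals and $h=s$ for the unshrunk one. Since $D_n\Rightarrow N(0,\sigma_I^2)$, the coverage tends to $2\Phi(hz_{1-\alpha/2}/\sigma_I)-1$. ∎

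**Proof of Proposition 3.** Let $F^c$ be uniform on $[0,1]$. For $F$ on $[0,1]$, let $\psi(F)=\int x\,dF(x)+I(F=F^c)$, and let the simulation errors be independent standard normals. Choose the simulation sizes as in Assumption 5.

An empirical distribution never equals $F^c$, so $\psi(\hat F_b)$ is a sample mean for every $b\ge0$. Assumption 2 holds with $\sigma_I^2=1/12$ because the bootstrap CLT for the mean is valid under a finite positive variance (Bickel and Freedman 1981). Further, $n\mathrm V(\psi(\hat F_0))=1/12$, $\mathrm E_*T=0$, and $\mathrm E_*T^4\le3$, while $\mathrm V_*(T)$ is the empirical variance and tends to $1/12$. The error law does not depend on $F$, so SLB's conditions on the noise hold as well.

By Theorem 1(a), both endpoints of (2) tend to $1/2$ in probability, whereas $\psi(F^c)=3/2$. ∎
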